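\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}

\begin{document}

\title{On sharp bounds for the measure of a cluster structure in a compact metric space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much of a compact metric probability space can be covered by $k$ sets of diameter at most $2r$ lying at mutual distance at least $r$. Suppose that a random distance falls in $(r,3r]$ with probability at most $\delta$, and that $k$ and $k+1$ random points are pairwise more than $r$ apart with probability at least $\alpha$ and at most $\beta$, respectively. We prove that the uncovered measure is at most $\min\{\beta/\alpha,\beta^{1/k}\}+\frac12\sqrt{k\delta}$, where the absolute constants $1$ and $\frac12$ are optimal. For $0<\alpha<k!/k^k$ we also find the exact threshold $\delta_c(\alpha)$ below which the uncovered measure must vanish with $\beta$. Below the threshold its worst possible value is $\beta/\bigl((k+1)\alpha(1-\delta/\delta_c)\bigr)+O(\beta^2)$.

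\textit{Keywords}: clustering, compact metric space, Borel measure, anticlique, Caro--Wei bound, Moon--Moser inequality.
\end{abstract}

\section{Introduction}

Our setting is a compact metric space with a finite Borel measure. Such a space may be said to consist of $k$ clusters when a \textit{cluster structure}, that is, a family of $k$ separated sets of small diameter, carries almost all of the measure. We ask how much measure the best structure can miss when only a few statistics of the distances are known.

Pushnyakov posed this question in~\cite{P1}. He bounded the proportion of \textit{medium} distances by $\delta$ and the proportion of \textit{anticliques} of order $k+1$ (tuples with no short distance) by $\beta$, and showed that the missed fraction is at most $(2k+1)\sqrt\delta+O(k\beta^{1/(k+1)})$. In~\cite{P2} he added a lower bound $\alpha$ on the proportion of anticliques of order $k$. Under smallness and continuity assumptions, this turns the second term into roughly $k!(k+2)\beta/\alpha$. We know of no later improvement of either estimate.

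We strengthen these results in three steps. Theorem~\ref{th:general} gives the bound $\min\{\beta/\alpha,\beta^{1/k}\}+\frac12\sqrt{k\delta}$ with no additional assumptions. Theorem~\ref{th:linear} shows that the term with $\sqrt\delta$ can be removed altogether in the whole range of parameters treated in~\cite{P2}. Theorem~\ref{th:exact} determines exactly for which $\delta$ such a removal is possible, and gives the exact first-order asymptotics of the worst case as $\beta\to0$.

All arguments work directly in the compact space. The starting point is the observation, already used in~\cite{P2}, that an anticlique is extended by any point outside the balls around its vertices. To separate these balls we combine a greedy step, similar to that of~\cite{P1,P2}, with the random ordering used to prove the Caro--Wei bound~\cite{Caro,Wei} (see~\cite{STY} for weighted graphs). We then enlarge the balls by a randomized threshold rule. Finally, we count anticliques by means of the Moon--Moser inequality~\cite{MM}, applied to a reweighted measure.

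\section{Statement of the problem}

Let $(X,\rho)$ be a compact metric space with a Borel measure $\mu$, normalized so that $\mu(X)=1$. Fix $r>0$ and an integer $k\gs2$. A \textit{$2r$-cluster} is a Borel set, possibly empty, of diameter at most $2r$. The closed ball of radius $r$ about $x$ is denoted by $B(x)$.

\begin{dfn}[\cite{P1}]
A cluster structure of order $k$ is a family $\mathcal X=\{X_1,\dots,X_k\}$ of $2r$-clusters such that $\rho(x,y)\gs r$ whenever $x\in X_i$, $y\in X_j$ and $i\ne j$. Its measure is $\mu(\mathcal X)=\sum_i\mu(X_i)$.
\end{dfn}

We write $\ell(X)=1-\sup_{\mathcal X}\mu(\mathcal X)$ and call this the \textit{loss}. The supremum is attained~\cite{P1}, although we do not need this.

A pair $(x,y)$ is a \textit{medium edge} if $r<\rho(x,y)\ls3r$. For a Borel set $R$, let $M(R)$ be the $\mu^2$-measure of the medium edges in $R^2$. A tuple of $j$ points is an \textit{anticlique} of order $j$ if all its pairwise distances exceed $r$. Let $\mathcal A_j\subset X^j$ be the set of anticliques of order $j$, and put $a_j=\mu^j(\mathcal A_j)$. All pairs and tuples are ordered. In this notation the three conditions of~\cite{P2} read
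\begin{equation}\label{eq:cond}
M(X)\ls\delta,\qquad a_{k+1}\ls\beta,\qquad a_k\gs\alpha .
\end{equation}
Here $\alpha>0$ and $\beta,\delta\gs0$.

From the first two conditions it was deduced in~\cite{P1} that
\begin{equation}\label{eq:old1}
\ell(X)\ls(2k+1)\sqrt\delta+(k(e+1)+1)\beta^{1/(k+1)} .
\end{equation}
The main theorem of~\cite{P2} uses all three and gives
\begin{equation}\label{eq:old2}
\ell(X)\ls(2k+1)\sqrt\delta+\frac{k!(k+2)\beta}{\alpha-\frac12k^3\lambda},
\qquad \lambda=\frac{k+1}2\delta+\frac{(k+1)^2\beta^2}{2\alpha^2}.
\end{equation}
It requires $\lambda\ls(k+1)^{-2}$ and a positive denominator. Unless the space is finite with uniform measure, it also requires the distribution function of $\rho(x,y)$ to be continuous.

We first describe an example that limits any improvement. For $n\gs3$ and $q_1,q_2>0$, the \textit{block} $Q_n(q_1,q_2)$ is the set $\{1,2\}\times\mathbb Z_{2n}$. Its $i$th \textit{layer} $\{i\}\times\mathbb Z_{2n}$ carries mass $q_i$, spread uniformly. The metric is
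\[
\rho\bigl((i,h),(i',h')\bigr)=0.9r\bigl(|i-i'|+d(h,h')\bigr),\qquad
d(h,h')=\begin{cases}0,&h=h',\\2,&h=h'+n,\\1&\text{otherwise.}\end{cases}
\]

\begin{prop}\label{pr:block}
If a space contains $Q_n(q_1,q_2)$, then every cluster structure misses mass at least $(1-1/n)\min\{q_1,q_2\}$ in this block.
\end{prop}
\begin{proof}
This is clear if the structure contains at most two points of some layer. Otherwise the retained points of each layer are connected by edges of length $0.9r$, and so belong to one cluster. If the two layers give different clusters, a point is missed in each of the $2n$ pairs $\{(1,h),(2,h)\}$. If they give the same cluster, a point is missed in each of the $2n$ pairs $\{(1,h),(2,h+n)\}$, whose length is $2.7r$.
\end{proof}

Place several blocks and single points at mutual distance $4r$, and let $q_1,q_2,\dots$ be the masses of all the \textit{parts}, meaning the layers and the single points. In a random sample of fixed size, the probability that two points of one block have $h-h'\in\{0,n\}$ is $O(1/n)$. Outside this event the sample is an anticlique exactly when its points lie in different parts. Hence, with $e_j$ denoting the elementary symmetric polynomial,
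\begin{equation}\label{eq:limit}
\lim_{n\to\infty}a_j=j!\,e_j(q_1,q_2,\dots),\qquad
M\bigl(Q_n(q_1,q_2)\bigr)=2q_1q_2+\frac{(q_1-q_2)^2}{2n},
\end{equation}
the second formula being a direct count.

\section{Separation of clusters}

We show that any family of clusters can be replaced by a separated one, at a cost controlled by the medium edges.

\begin{prop}\label{pr:sep}
Let $R$ be the union of $j$ disjoint $2r$-clusters $A_1,\dots,A_j$, and let $\tau>0$. Then $R$ contains a cluster structure of order $j$ and of measure at least
\[
\mu(R)-\frac{j\tau}4-\frac{M(R)}{4\tau}.
\]
\end{prop}
\begin{proof}
We use induction on $j$, the case $j=0$ being trivial. A cluster of measure zero can be discarded, so assume that all $\mu(A_i)>0$. For $x\in R$ put
\[
Z(x)=\{y\in R:\rho(x,y)\ls3r\},\qquad D(x)=\mu(Z(x)),\qquad m(x)=\mu(Z(x)\setminus B(x)).
\]
Let $\sigma(x)$ be the measure of the cluster containing $x$, and let $n(x)\gs1$ be the number of indices $i$ with $A_i\subset Z(x)$. These functions are Borel, and
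\[
\int_R m\,d\mu=M(R),\qquad \int_R\frac{d\mu}\sigma=j .
\]

\textit{Case 1.} Some $x\in R$ satisfies
\begin{equation}\label{eq:greedy}
m(x)\ls\frac{n(x)\tau}4+\frac1{4\tau}\int_{Z(x)}m\,d\mu .
\end{equation}
The set $R'=R\setminus Z(x)$ is a union of $j-n(x)$ disjoint clusters, and
\[
M(R')\ls\int_{R'}m\,d\mu=M(R)-\int_{Z(x)}m\,d\mu .
\]
Apply the induction hypothesis to $R'$. Add the cluster $R\cap B(x)$, which is at distance at least $2r$ from $R'$, and add empty clusters if needed. By~\eqref{eq:greedy}, the measure missed in $R$ is at most
\[
m(x)+\frac{(j-n(x))\tau}4+\frac{M(R')}{4\tau}\ls\frac{j\tau}4+\frac{M(R)}{4\tau}.
\]

\textit{Case 2.} Inequality~\eqref{eq:greedy} fails for every $x\in R$. In particular, $m>\tau/4$ on $R$. Since the relation $y\in Z(x)$ is symmetric,
\[
\int_R\int_{Z(x)}\frac{m(y)}{m(x)}\,d\mu(y)\,d\mu(x)
=\frac12\int_R\int_{Z(x)}\Bigl(\frac{m(y)}{m(x)}+\frac{m(x)}{m(y)}\Bigr)d\mu(y)\,d\mu(x)\gs\int_R D\,d\mu .
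\]
Dividing the reverse of~\eqref{eq:greedy} by $m(x)$ and integrating, we therefore obtain
\begin{equation}\label{eq:dual}
\int_R\Bigl(\frac{n\tau}{4m}+\frac D{4\tau}\Bigr)d\mu\ls\mu(R).
\end{equation}

Take independent exponential random variables $\xi_1,\dots,\xi_j$, where $\xi_i$ has rate $\sqrt{\mu(A_i)}$, and set
\[
C_i=\{x\in A_i:\ \xi_i<\xi_h\text{ for all }h\ne i\text{ with }A_h\subset Z(x)\}.
\]
These sets form a cluster structure. Indeed, if $x\in C_i$, $y\in C_h$, $i\ne h$ and $\rho(x,y)\ls r$, then $A_h\subset Z(x)$ and $A_i\subset Z(y)$, which gives $\xi_i<\xi_h<\xi_i$. By the Cauchy--Schwarz inequality, a point $x\in R$ is retained with probability
\[
\frac{\sqrt{\sigma(x)}}{\sum_{A_h\subset Z(x)}\sqrt{\mu(A_h)}}\gs\sqrt{\frac{\sigma(x)}{n(x)D(x)}}=:P(x).
\]
The six positive numbers
\[
\frac P2,\quad\frac P2,\quad\frac\tau{4\sigma},\quad\frac m{4\tau},\quad\frac{n\tau}{8m},\quad\frac D{8\tau}
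\]
have product $4^{-6}$, so their sum is at least $3/2$. Integrating over $R$ and using~\eqref{eq:dual} for the last two terms gives
\[
\int_RP\,d\mu+\frac{j\tau}4+\frac{M(R)}{4\tau}+\frac12\mu(R)\gs\frac32\mu(R).
\]
Thus the expected measure of $\{C_i\}$ is at least the required value, and so is its measure for some outcome.
\end{proof}

It remains to find $k$ clusters with a large union. For a tuple $S=(v_1,\dots,v_j)$ put
\[
U(S)=X\setminus\bigcup_{i}B(v_i),\qquad u(S)=\mu(U(S)).
\]
The points that extend an anticlique $S$ are exactly those of $U(S)$, so
\begin{equation}\label{eq:extend}
a_{j+1}=\int_{\mathcal A_j}u(S)\,d\mu^j(S).
\end{equation}

\begin{thm}\label{th:general}
Under conditions~\eqref{eq:cond},
\[
\ell(X)\ls\min\Bigl\{\frac\beta\alpha,\ \beta^{1/k}\Bigr\}+\frac12\sqrt{k\delta}.
\]
The bound with $\beta^{1/k}$ does not use the condition on $a_k$. The coefficient $1$ of the first term cannot be decreased for any $k$, and the coefficient $\frac12$ cannot be decreased for any even $k$.
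\end{thm}
\begin{proof}
Let $u_*=\inf_{S\in X^k}u(S)$. Shorter tuples also satisfy $u(S)\gs u_*$, so~\eqref{eq:extend} gives $a_{j+1}\gs u_*a_j$ for $1\ls j\ls k$. As $a_1=1$, we get both $\beta\gs u_*\alpha$ and $\beta\gs u_*^k$.

For every $S\in X^k$, the set $X\setminus U(S)$ splits into $k$ disjoint $2r$-clusters. Proposition~\ref{pr:sep} yields $\ell(X)\ls u(S)+k\tau/4+\delta/(4\tau)$. Taking the infimum over $S$ and $\tau$ proves the bound.

For $n>k$ points of equal mass at mutual distance $4r$, we have $M(X)=0$, $a_{k+1}\ls1$ and $\ell(X)=1-k/n$. This shows that the coefficient $1$ is optimal. For even $k$, take $k/2$ blocks $Q_n(1/k,1/k)$ at mutual distance $4r$. By~\eqref{eq:limit}, $M(X)=1/k$, $a_k\to k!/k^k$ and $a_{k+1}\to0$. Here $\frac12\sqrt{kM(X)}=\frac12$, while Proposition~\ref{pr:block} gives $\ell(X)\gs\frac12(1-1/n)$.
\end{proof}

Theorem~\ref{th:general} improves both terms of~\eqref{eq:old2}. It also raises the exponent $1/(k+1)$ in~\eqref{eq:old1} to $1/k$, which is the exponent of the lower-bound example in~\cite[Section~2]{P2}.

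\section{Cluster structures generated by long anticliques}

\begin{dfn}
An anticlique is long if all its pairwise distances exceed $3r$. The set of long anticliques of order $k$ is denoted by $\mathcal L$, and $\gamma=\mu^k(\mathcal L)$.
\end{dfn}

An anticlique that is not long contains a medium edge. Hence
\begin{equation}\label{eq:crude}
\gamma\gs\alpha-\binom k2\delta .
\end{equation}
Assume in this section that $\gamma>0$. The balls of radius $r$ about the points of a long anticlique already form a cluster structure. By~\eqref{eq:extend} there is $S^0\in\mathcal L$ for which $u:=u(S^0)$ satisfies
\begin{equation}\label{eq:first}
\ell(X)\ls u\ls\beta/\gamma .
\end{equation}
Our aim is to gain a further factor $k+1$.

Let $A_1,\dots,A_k$ be the balls about the points of $S^0$, let $K$ be their union, and let $Y=X\setminus K$. Thus $\mu(Y)=u$. Put $\gamma'=\mu^k(\mathcal L\cap K^k)$, so that $\gamma'\gs\gamma-ku$, and suppose for now that $\gamma'>0$. A long anticlique in $K$ has exactly one point in each $A_i$. Let $S=(v_1,\dots,v_k)$ be distributed according to $\mu^k$ conditioned on $\mathcal L\cap(A_1\times\dots\times A_k)$, and define
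\[
p_i(x)=\Prob\{x\in B(v_i)\},\qquad p(x)=\Prob\{x\in U(S)\}=1-\sum_ip_i(x).
\]
Points of different $A_i$ are more than $r$ apart. Therefore $p_i(x)=1-p(x)$ for $x\in A_i$.

\begin{prop}\label{pr:round}
For every $\tau\gs0$,
\[
\ell(X)\ls\int_Yp\,d\mu+\int_K(p-\tau)_+\,d\mu+k\tau u .
\]
\end{prop}
\begin{proof}
For a given $S$ and $\theta\gs0$ put
\[
C_i=\{x\in A_i:\ p(x)<\theta\text{ or }x\in B(v_i)\}\ \cup\ \{y\in Y\cap B(v_i):\ p_i(y)\gs\theta\}.
\]
We claim that $\{C_i\}$ is a cluster structure. Given $x\in C_i$ and $y\in C_j$, it is enough to find $(v'_1,\dots,v'_k)\in\mathcal L$ with $x\in B(v'_i)$ and $y\in B(v'_j)$. Then $\rho(x,y)\ls2r$ if $i=j$, and $\rho(x,y)>r$ otherwise. If $x,y\in K$, we can use $S^0$. If $x\in B(v_i)$ and $y\in B(v_j)$, we can use $S$. In the remaining case, up to symmetry, $x\in A_i$, $p(x)<\theta$, $y\in Y$ and $p_j(y)\gs\theta$. Then $p_i(x)+p_j(y)>1$, so the two corresponding events intersect and a suitable tuple exists.

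Averaging the missed measure over $S$ gives
\[
\ell(X)\ls\int_Kp\,\mathbf 1\{p\gs\theta\}\,d\mu+\int_Y\Bigl(p+\sum_ip_i\mathbf 1\{p_i<\theta\}\Bigr)d\mu .
\]
Now let $\theta=\tau/\xi$, with $\xi$ uniform on $(0,1)$. For every $t\gs0$ we have $t\,\Prob\{\theta\ls t\}=(t-\tau)_+$ and $t\,\Prob\{\theta>t\}\ls\tau$. Averaging over $\theta$ completes the proof.
\end{proof}

\begin{prop}\label{pr:count}
$(k+1)\gamma'\ell(X)\ls\beta+k^2(k+1)^2u^2$.
\end{prop}
\begin{proof}
Let $\tau$ be the least $t\gs0$ with $\mu(K\cap\{p>t\})\ls ku$. If $\tau>0$, then also $\mu(K\cap\{p\gs\tau\})\gs ku$. Define $w\colon K\to[0,1]$ to be $1$ where $p>\tau$, $0$ where $p<\tau$, and constant where $p=\tau$. The constant can be chosen so that $\int_Kw\,d\mu\ls ku$, with equality if $\tau>0$. Put $w=1$ on $Y$. Proposition~\ref{pr:round} then gives
\begin{equation}\label{eq:w}
\ell(X)\ls\int_Xwp\,d\mu,\qquad\text{while}\qquad\int_Xw\,d\mu\ls(k+1)u .
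\end{equation}

For any $x_1,\dots,x_{k+1}$,
\[
\sum_jw(x_j)\prod_{i\ne j}(1-w(x_i))\ls1,
\]
since the left side is the probability that exactly one of $k+1$ independent events occurs. Integrate this over $\mathcal A_{k+1}$. The $k+1$ summands have equal integrals. In one of them keep only the tuples $(z,T)$ with $T=(t_1,\dots,t_k)\in\mathcal L\cap K^k$ and $z\in U(T)$. For a fixed $z$, these $T$ form a set of measure $\gamma'p(z)$. Moreover, $\prod_i(1-w(t_i))\gs1-\sum_iw(t_i)$, and the integral of $\sum_iw(t_i)$ over $K^k$ is at most $k^2u$. Consequently
\[
\beta\gs(k+1)\int_Xw(z)\bigl(\gamma'p(z)-k^2u\bigr)d\mu(z),
\]
and it remains to apply~\eqref{eq:w}.
\end{proof}

Proposition~\ref{pr:count} holds trivially if $\gamma'=0$. Since $\gamma\ls\gamma'+ku$ and $\ell(X)\ls u$, in all cases
\[
\gamma\,\ell(X)\ls\frac\beta{k+1}+(k^3+k^2+k)u^2 .
\]
Together with~\eqref{eq:first}, this proves the following.

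\begin{thm}\label{th:linear}
If conditions~\eqref{eq:cond} hold and $\gamma>0$, then
\[
\ell(X)\ls\min\Bigl\{\frac\beta\gamma,\ \frac\beta{(k+1)\gamma}+\frac{(k+1)^3\beta^2}{\gamma^3}\Bigr\}.
\]
If $\alpha>\binom k2\delta$, the same inequality holds with $\alpha-\binom k2\delta$ in place of $\gamma$.
\end{thm}

The denominator in~\eqref{eq:old2} is at most $\alpha-\binom k2\delta$. So wherever~\eqref{eq:old2} applies, one may delete from it both the term $(2k+1)\sqrt\delta$ and the factor $k!(k+2)$.

\section{Estimates for the measure of anticliques}

We now replace~\eqref{eq:crude} by an estimate that is sharp as $\beta\to0$. Put $z_j=j!/j^j$, and write $a_j(\nu)=\nu^j(\mathcal A_j)$ for a finite Borel measure $\nu$ on $X$. We need a quantitative form of Zykov's theorem~\cite{Zykov}. It is a standard consequence of the Moon--Moser inequality~\cite{MM}, and the optimal linear inequalities of this kind for graphs are due to Bollob\'as~\cite{Bol}. We include a proof for measures.

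\begin{prop}\label{pr:zykov}
If $j\gs1$, $V>0$ and $\nu(X)\ls V$, then
\[
a_j(\nu)\ls z_jV^j+\binom j2\frac{a_{j+1}(\nu)}V .
\]
\end{prop}
\begin{proof}
By scaling, assume $V=1$. In this proof $a_i$ and $u$ refer to $\nu$. We may assume that $j\gs2$ and $a_j>0$. Put $\omega_i=a_{i+1}/a_i$ for $1\ls i\ls j$.

Let $2\ls i\ls j$ and $T\in\mathcal A_i$, and let $T_h$ be $T$ with its $h$th point deleted. A point of $U(T)$ lies in all $i$ sets $U(T_h)$, and any other point lies in at most one. Hence $\sum_hu(T_h)\ls1+(i-1)u(T)$. Integrating over $T$ and using the Cauchy--Schwarz inequality, we get
\[
\frac{i\,a_i^2}{a_{i-1}}\ls i\int_{\mathcal A_{i-1}}u(S)^2\,d\nu^{i-1}(S)\ls a_i+(i-1)a_{i+1}.
\]
This says that $(1-\omega_i)/i$ is nonincreasing in $i$. For $i<j$ it follows that
\[
\omega_i\ls1-\frac ij+\frac ij\,\omega_j\ls\Bigl(1-\frac ij\Bigr)\exp(i\omega_j).
\]
Multiplying these bounds and using $a_1\ls1$ gives $a_j\ls z_j\exp\bigl(\binom j2\omega_j\bigr)$. Therefore $a_j\bigl(1-\binom j2\omega_j\bigr)\ls z_j$, as required.
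\end{proof}

In particular, if $\alpha>z_k$, then conditions~\eqref{eq:cond} cannot hold with arbitrarily small $\beta$. From now on we assume $0<\alpha<z_k$.

\begin{dfn}
For $k\gs3$, let $s\in(0,1/k)$ and $b>s$ be determined by
\[
2s+(k-2)b=1,\qquad k!\,s^2b^{k-2}=\alpha,
\]
and put $(q_1,\dots,q_k)=(s,s,b,\dots,b)$. For $k=2$, let $s\in(0,1/2)$ satisfy $2s(1-s)=\alpha$, and put $(q_1,q_2)=(s,1-s)$. The critical density of medium edges is $\delta_c=\delta_c(\alpha)=2q_1q_2$.
\end{dfn}

For $k\gs3$ the number $s$ exists and is unique, because $k!s^2\bigl((1-2s)/(k-2)\bigr)^{k-2}$ increases strictly from $0$ to $z_k$ on $[0,1/k]$. Thus $\delta_c=\alpha$ for $k=2$, and for $k\gs3$ the number $\delta_c$ is the root in $(0,2/k^2)$ of
\[
\frac{k!}2\,\delta_c\Bigl(\frac{1-\sqrt{2\delta_c}}{k-2}\Bigr)^{k-2}=\alpha .
\]
In all cases $\sum_iq_i=1$, $k!\prod_iq_i=\alpha$ and $s=q_1<q_k$.

\begin{prop}\label{pr:gamma}
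There is a constant $C=C(k,\alpha)$ such that conditions~\eqref{eq:cond} imply
\[
\gamma\gs\alpha\Bigl(1-\frac\delta{\delta_c}\Bigr)-C\beta .
\]
\end{prop}
\begin{proof}
For $k=2$ this is~\eqref{eq:crude}, so let $k\gs3$. Let $E\subset X^2$ be the set of medium edges. For $(x,y)\in E$ put
\[
N=X\setminus(B(x)\cup B(y)),\qquad c=\mu(N),\qquad g=a_{k-2}(\mu|_N),\qquad h=a_{k-1}(\mu|_N).
\]
These are functions of the edge, and
\begin{equation}\label{eq:gh}
a_k-\gamma\ls\binom k2\int_Eg\,d\mu^2,\qquad\int_Eh\,d\mu^2\ls\beta .
\end{equation}

We first show that $c$ cannot be much larger than $c_*=(k-2)b=1-2s$. More precisely,
\begin{equation}\label{eq:c}
(c-c_*)_+\ls\frac{ksb}{b-s}\Bigl(\frac{kh}\alpha+\frac\beta{s^{k+1}}\Bigr).
\end{equation}
Suppose that $c>c_*$, and consider the measure $\nu=b^{-1}\mu|_N+s^{-1}\mu|_{X\setminus N}$. Its total mass is
\[
V=\frac cb+\frac{1-c}s=k-(c-c_*)\frac{b-s}{sb},\qquad 1\ls V<k .
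\]
The anticliques of order $k$ with at least $k-1$ points in $N$ have $\mu^k$-measure at most $kh$. On all the others, the density of $\nu^k$ with respect to $\mu^k$ is at least $b^{-(k-2)}s^{-2}=k!/\alpha$. Hence
\[
a_k(\nu)\gs k!\Bigl(1-\frac{kh}\alpha\Bigr),\qquad a_{k+1}(\nu)\ls\frac\beta{s^{k+1}}.
\]
Apply Proposition~\ref{pr:zykov} to $\nu$ with $j=k$, and divide by $k!\gs\binom k2$. We obtain
\[
1-\frac{kh}\alpha\ls\Bigl(\frac Vk\Bigr)^k+\frac\beta{s^{k+1}}\ls\frac Vk+\frac\beta{s^{k+1}},
\]
which is~\eqref{eq:c}.

Next apply Proposition~\ref{pr:zykov} to $\mu|_N$, with $j=k-2$ and with $\max\{c,c_*\}\in[1/3,1]$ as the bound for the total mass. This gives
\[
g\ls(k-2)!\,b^{k-2}+(k-2)(c-c_*)_++3\binom{k-2}2h .
\]
By~\eqref{eq:gh} and~\eqref{eq:c}, the integrals over $E$ of the last two terms are at most $\beta$ times a constant depending only on $k$ and $\alpha$. Finally, $\mu^2(E)\ls\delta$ and $\binom k2(k-2)!\,b^{k-2}=\alpha/\delta_c$. So~\eqref{eq:gh} yields $a_k-\gamma\ls\alpha\delta/\delta_c+C\beta$.
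\end{proof}

\section{Exact asymptotics of the measure of a cluster structure}

Let $F_k(\alpha,\beta,\delta)$ be the supremum of $\ell(X)$ over all compact metric probability spaces satisfying~\eqref{eq:cond}. Then $1-F_k$ is the best lower bound for the measure of a maximal cluster structure that these conditions allow. We give two constructions, one on each side of $\delta_c$.

\begin{prop}\label{pr:below}
For fixed $0\ls\delta<\delta_c$ and $\beta\to0$,
\[
F_k(\alpha,\beta,\delta)\gs\frac\beta{(k+1)\alpha(1-\delta/\delta_c)}-O(\beta^2).
\]
\end{prop}
\begin{proof}
Let $t>0$ be small. Since $q_1\ne q_k$, we can change these two numbers by $O(t)$ so that their sum decreases by $t$ and their product is unchanged. This gives numbers $q'_i=q_i+O(t)$ with $\sum_iq'_i=1-t$ and $k!\prod_iq'_i=\alpha$.

If $\delta=0$, take $k+1$ points at mutual distance $4r$, with masses $q'_1,\dots,q'_k,t$. Then $M(X)=0$, $a_k\gs\alpha$, $a_{k+1}=(k+1)\alpha t$ and $\ell(X)=t$.

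If $\delta>0$, define $\eta\in(0,1)$ by
\[
1-\eta^2=\frac{\delta-2t}{2q'_1q'_2}=\frac\delta{\delta_c}+O(t).
\]
Take five consecutive points $y_1,\dots,y_5$ on a line, with spacing $0.9r$ and masses
\[
\eta q'_1,\quad(1-\eta)q'_1,\quad t,\quad(1-\eta)q'_2,\quad\eta q'_2 .
\]
Add $k-2$ points of masses $q'_3,\dots,q'_k$, each at distance $4r$ from all other points.

Every distance between $\{y_1,y_2\}$ and $\{y_4,y_5\}$ exceeds $r$, so $a_k\gs k!\prod_iq'_i=\alpha$. Since $\rho(y_1,y_5)=3.6r$, we have
\[
M(X)\ls2q'_1q'_2(1-\eta^2)+2t=\delta .
\]
An anticlique of order $k+1$ must consist of $y_1,y_3,y_5$ and the $k-2$ added points. Thus $a_{k+1}=(k+1)\alpha\eta^2t$. A cluster structure containing all five points $y_i$ would have them in one cluster, which is impossible. So $\ell(X)\gs t$ once $t$ is the least of their masses.

In both cases $\ell(X)\gs t$ and $a_{k+1}=(k+1)\alpha(1-\delta/\delta_c)t+O(t^2)$, with $a_{k+1}$ continuous in $t$. It remains to choose $t$ so that $a_{k+1}=\beta$.
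\end{proof}

\begin{prop}\label{pr:above}
If $\delta\gs\delta_c$ and $\beta>0$, then $F_k(\alpha,\beta,\delta)\gs s$.
\end{prop}
\begin{proof}
Fix $0<t<s$ with $(k+1)\alpha t<\beta$. Place the block $Q_n(q_1-t,q_2)$ and single points of masses $t,q_3,\dots,q_k$ at mutual distance $4r$. By~\eqref{eq:limit}, as $n\to\infty$,
\begin{align*}
M(X)&\to2(q_1-t)q_2<\delta_c,\\
a_k&\to\alpha+k!\,t(q_1-t)\,e_{k-2}(q_2,\dots,q_k)>\alpha,\\
a_{k+1}&\to(k+1)!\,t(q_1-t)q_2\cdots q_k<\beta .
\end{align*}
So~\eqref{eq:cond} holds for large $n$. Proposition~\ref{pr:block} gives $\ell(X)\gs(1-1/n)(s-t)$. Let $n\to\infty$ and then $t\to0$.
\end{proof}

For $\delta<\delta_c$ and small $\beta$, the lower bound for $\gamma$ in Proposition~\ref{pr:gamma} is positive and does not depend on the space. Substituting it into Theorem~\ref{th:linear} gives an upper bound for $F_k$ that matches Proposition~\ref{pr:below} up to $O(\beta^2)$. We have proved our final result.

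\begin{thm}\label{th:exact}
Let $k\gs2$ and $0<\alpha<k!/k^k$.
\begin{enumerate}
\item If $0\ls\delta<\delta_c(\alpha)$, then, as $\beta\to0$,
\[
F_k(\alpha,\beta,\delta)=\frac{\beta}{(k+1)\,\alpha\,\bigl(1-\delta/\delta_c(\alpha)\bigr)}+O(\beta^2),
\]
where the implied constant depends only on $k$, $\alpha$ and $\delta$.
\item If $\delta\gs\delta_c(\alpha)$, then $F_k(\alpha,\beta,\delta)\gs s>0$ for every $\beta>0$. In particular, no bound on the loss in terms of $k,\alpha,\beta,\delta$ tends to zero with $\beta$ in this range.
\end{enumerate}
\end{thm}

\end{document}
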